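\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Nonlinear Bottleneck Networks and their\\ Optimization in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard convergence theory of wide neural networks rests on the transition to linearity, which a single narrow layer destroys. We show that nonlinear networks with such a bottleneck can still be trained efficiently. Consider a wide encoder of any fixed depth, a bottleneck of any fixed width $r\ge2$, and a wide two-layer decoder with scalar output. The activation is tanh, sigmoid, softplus, erf or GELU, and the initialization is standard Gaussian. We train all weights by perturbed gradient descent, with a decreasing weight decay toward the initialization. For arbitrary binary labels, this reaches exponential loss $\varepsilon$ with width and running time polynomial in $1/\varepsilon$ and in the size and conditioning of the data. For the logistic and square losses the bounds are polynomial for each fixed $\varepsilon$. The Polyak--{\L}ojasiewicz condition is replaced by a new inequality: at approximate second-order stationary points, the training loss is controlled by the weight decay penalty, with a constant independent of the data and the width.
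\end{abstract}

\section{Introduction}

A randomly initialized wide neural network (WNN) is nearly linear in its weights throughout the region that training visits \cite{jacot,liu20}. This yields a Polyak--{\L}ojasiewicz (PL) inequality, and with it the convergence of gradient descent in polynomial time \cite{du,als,liu22}. The argument fails for a bottleneck neural network (BNN), in which one hidden layer has constant width \cite{liu20}. Zhu, Pandit and Belkin \cite{zpb} proved that BNNs with linear activations become multilinear in their weights. They observed that this description fails for nonlinear activations, and they left the optimization of BNNs open. We therefore ask,
\begin{center}
\textit{Can gradient methods efficiently train a nonlinear network through a layer of constant width}?
\end{center}

We give a positive answer for networks with one bottleneck, scalar output, and one hidden layer after the bottleneck. A bottleneck of width two suffices, whatever the number of examples and whatever their labels. All layers are trained together, with one step size, from the usual NTK initialization.

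Our analysis uses second-order information. Let $z_i\in\R^r$ be the bottleneck representation, or \emph{code}, of example $i$. Let $f$ be the decoder and $\rho_i$ the derivative of the $i$-th loss. At a second-order stationary point, the code of a poorly fitted example is approximately a local minimizer of $\rho_if$. Hence the numbers $\rho_i\Delta f(z_i)$ are approximately nonnegative, where $\Delta$ is the Laplacian. Their average is the derivative of the loss along $f\mapsto f+t\Delta f$, and is therefore small. So these local minima must be flat, and a joint perturbation of the decoder and the codes then has negative curvature.

\subsection{Main contributions}

\begin{enumerate}
\item Theorem~\ref{thm:landscape} bounds the training loss at approximate second-order stationary points in terms of the weight decay penalty. The constant depends neither on the data nor on the width. See Section~\ref{sec:landscape}.
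\item Theorem~\ref{thm:poly} deduces that perturbed gradient descent with decreasing weight decay trains a BNN with polynomial width and time. For tanh, Theorem~\ref{thm:gd} shows that ordinary gradient descent with a small constant weight decay also reaches any prescribed loss, without a polynomial bound. See Section~\ref{sec:conv}.
\end{enumerate}

\paragraph{Convergence for WNNs does not imply convergence for BNNs.}
A BNN is a cascade of two WNNs, but neither block supplies a useful PL inequality. The gradient of the encoder vanishes whenever the codes are critical points of $f$. The decoder sees $n$ points in constant dimension, where its kernel is extremely ill-conditioned. Proposition~\ref{prop:frozen} shows that a wide decoder trained alone must move a superpolynomial distance to fit random labels. Both gradients vanish if all codes coincide at a critical point of $f$ at which $f$ equals the best constant prediction.

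\subsection{Background and related works}

At initialization, wide BNNs converge to compositions of Gaussian processes \cite{agrawal}. Littwin et al.\ \cite{littwin} derived the infinite-width training equations for an encoder followed by a two-layer decoder. They showed that the codes move during training, and observed fast convergence in experiments. Their work and \cite{zpb} are the closest to ours, and neither proves that a nonlinear BNN reaches small loss.

Some convergence theorems allow narrow layers. In \cite{nm} a wide first layer is followed by layers of nonincreasing width, which excludes a bottleneck. The theorem of \cite{nguyen} covers ReLU networks whose last hidden layer is wide, by keeping the features of that layer near their initial values. Its high-probability guarantee for Gaussian weights needs the other widths to grow as a power of $n$. The results of \cite{wang} cover general architectures and give convergence to a neighborhood of a stationary point. In \cite{wnl} a network with a bottleneck is trained one layer at a time on structured targets. To our knowledge, Theorem~\ref{thm:poly} is the first polynomial guarantee for jointly training a nonlinear BNN on arbitrary labels from NTK initialization.

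We build on several known ideas. Testing the Hessian of a wide network in a random direction appears in \cite{all,bai}. A Laplacian argument, in the form of Earnshaw's theorem, was applied to shallow teacher--student problems in \cite{prsz}. Proposition~\ref{prop:frozen} follows the approximation viewpoint of \cite{belkin}. Saddle points are escaped using \cite{jin,lee}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The norm $\norm{\cdot}$ is the Euclidean or Frobenius norm, $\norm{\cdot}_{\rm op}$ is the operator norm, and $\ang{x}=(1+\norm{x}^2)^{1/2}$. The standard normal density is $\gamma$. Positive constants $C,c,C_0,C_1,\dots$ depend only on the activation, the bottleneck width and the depth. The values of $C$ and $c$ may change from line to line.

\begin{definition}[Admissible activation]
A smooth $\sigma:\R\to\R$ is admissible with index $\kappa\in[1,2]$ if:
\begin{enumerate}[label=(A\arabic*)]
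\item $\sigma'''\in L^2(\R)$, and $\sup|\sigma^{(p)}|\le(Cp^{1/\kappa})^p$ for all $p\ge1$.
\item For every large $\xi$ there are $\beta,Q:\R\to\mathbb C$ with $\beta*\sigma'=Q'$, $\int|\beta|^2/\gamma\le e^{C\xi^\kappa}$, and
\[
|Q^{(j)}(t)|\le C\xi^{j-1}e^{-|t|}\quad(0\le j\le3,\ t\in\R),\qquad |Q''(t)|\ge c\xi\quad(|t|\le1).
\]
\end{enumerate}
\end{definition}

Condition (A1) limits the high frequencies of $\sigma$. It implies that $\sigma'$ extends to a bounded holomorphic function on a strip around $\R$. Condition (A2) says that wave packets of frequency $\xi$ can be built at the matching cost. Appendix~\ref{app:act} verifies both for tanh, sigmoid and softplus ($\kappa=1$), and for erf and GELU ($\kappa=2$). Throughout, $\sigma$ is admissible.

\subsection{Bottleneck Networks}

\begin{definition}[Nonlinear BNN]
Fix $L\ge1$ and $r\ge2$. For $x\in\R^d$ let $h^{(0)}=x/\sqrt d$ and $h^{(l)}=\sigma(W^{(l)}h^{(l-1)})/\sqrt m\in\R^m$ for $l\in[L]$. The encoder and decoder are
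\[
f_1(\W_1;x)=\frac1{\sqrt r}Vh^{(L)}\in\R^r,\qquad
f_2(\W_2;z)=\frac1{\sqrt m}\sum_{j=1}^ma_j\sigma(w_j\cdot z+b_j),
\]
with weights $\W_1=(W^{(1)},\dots,W^{(L)},V)$ and $\W_2=(a_j,w_j,b_j)_{j\in[m]}$. The BNN is $g(\Wc;x)=f_2(\W_2;f_1(\W_1;x))$, where $\Wc=(\W_1,\W_2)$.
\end{definition}

\paragraph{Network initialization and data.}
The entries of $\Wc_\init$ are independent $\mathcal N(0,1)$ variables. The data $(x_i,y_i)_{i\in[n]}$ satisfy $\norm{x_i}\le\sqrt d$. Define $n\times n$ matrices by $\Sigma^{(0)}_{ij}=x_i\cdot x_j/d$ and $\Sigma^{(l)}=\E[\sigma(u)\sigma(u)^\top]$, where $u\sim\mathcal N(0,\Sigma^{(l-1)})$. As is usual for WNNs \cite{du}, we assume that $\Sigma^{(L)}\succeq\mu I$ for some $\mu\in(0,1]$. We fix a failure probability $\delta\in(0,\frac12]$ and put
\[
K=\frac{nd}{\mu\delta},\qquad M=K^{C_0}.
\]
The constant $C_0$ is chosen in Lemma~\ref{lem:width} so that $M$ exceeds the initial loss.

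\paragraph{Loss and weight decay.}
The training loss is $\Lc(\Wc)=\frac1n\sum_i\ell(g(\Wc;x_i),y_i)$, with $\ell$ one of the following. The last three columns define notation used below.
\begin{center}
\begin{tabular}{lccccc}
 & $\ell(g,y)$ & labels & $s$ & $\Theta(t)$ & $\tau(\varepsilon)$\\ \hline
exponential & $e^{-yg}$ & $\{\pm1\}$ & $1$ & $t$ & $\log(1/\varepsilon)$\\
logistic & $\log(1+e^{-yg})$ & $\{\pm1\}$ & $1$ & $t\log(e+1/t)$ & $\log^2(1/\varepsilon)$\\
square & $(g-y)^2/2$ & $[-1,1]$ & $3$ & $\sqrt t$ & $1/\varepsilon$
\end{tabular}
\end{center}
For $\lambda\in(0,1)$ the regularized objective is
\[
F_\lambda=\Lc+P_\lambda,\qquad P_\lambda(\Wc)=\frac{\lambda^s}2\norm{\W_1-\W_{1,\init}}^2+\frac\lambda2\norm{\W_2-\W_{2,\init}}^2 .
\]

\begin{definition}[Stable point]
A point $\Wc$ is $\lambda$-stable if $F_\lambda(\Wc)\le M$, $\norm{\nabla F_\lambda(\Wc)}\le\lambda^3$ and $\nabla^2F_\lambda(\Wc)\succeq-\lambda I$.
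\end{definition}

\paragraph{Tangent features.}
We abbreviate $f(z)=f_2(\W_2;z)$ and $J(z)=\nabla_{\W_2}f_2(\W_2;z)$. Let $H$ be the $m\times n$ matrix with columns $h^{(L)}(x_i)$. The infinite-width version of $J(z)$ is the following function of $\zeta=(a,w,b)$:
\[
\Phi(z)=\nabla_\zeta\big[a\sigma(w\cdot z+b)\big]=\big(\sigma(w\cdot z+b),\ a\sigma'(w\cdot z+b)z,\ a\sigma'(w\cdot z+b)\big).
\]
It belongs to $\Hc=L^2(\mathcal N(0,I_{r+2});\R^{r+2})$. The letters $D,D'$ denote operators in $\{1,\partial_1,\dots,\partial_r,\Delta\}$, acting on $z$. Given $\alpha\in\R^n$ and $z_1,\dots,z_n\in\R^r$, we write
\[
N_D=\Big\|\sum_{i=1}^n\alpha_iD\Phi(z_i)\Big\|_\Hc .
\]

\section{Loss landscape of a network with one bottleneck}\label{sec:landscape}

\begin{theorem}[The penalty controls the loss]\label{thm:landscape}
There is a constant $C_1$ such that the following holds with probability at least $1-\delta/2$ over $\Wc_\init$. For every $\lambda$ with $m^{-1/C_1}\le\lambda\le K^{-C_1}$, every $\lambda$-stable point $\Wc$ satisfies
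\[
\Lc(\Wc)\le C\,\Theta\big(P_\lambda(\Wc)+\lambda^{1/20}\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
We use two lemmas. The first, proved in Appendix~\ref{app:width}, compares each block with its infinite-width limit.

\begin{lemma}\label{lem:width}
If $m\ge K^C$, then with probability at least $1-\delta/4$ we have $\norm{f_1(\W_{1,\init};x_i)}\le C\sqrt{\log K}$ for all $i$, and $\Lc(\Wc_\init)<M$.

If $T\ge K^C$ and $m\ge T^C$, then with probability at least $1-1/T$ the following hold for all $\Wc$ within distance $T$ of $\Wc_\init$, all $z,z',z_1,\dots,z_n$ of norm at most $T$, all $\alpha\in\R^n$ and all $D,D'$.
\begin{enumerate}[label=(\alph*)]
\item $H^\top H\succeq\frac\mu2I$ and $\norm{f_1(\W_1;x_i)-f_1(\W_{1,\init};x_i)}\le C\norm{\W_1-\W_{1,\init}}$. The derivatives of $g(\cdot\,;x_i)$ of order at most three are bounded by $m^C$.
\item $\norm{\nabla^2_{\W_2}Df(z)}_{\rm op}\le T^{-3}$.
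\item $|\ang{DJ(z),D'J(z')}-\ang{D\Phi(z),D'\Phi(z')}_\Hc|\le T^{-2}$.
\item $|\sum_i\alpha_iDf_\init(z_i)|\le C\sqrt{n\log T}\,N_D+T^{-1/2}\norm{\alpha}_1$.
\end{enumerate}
\end{lemma}

The second lemma, proved in Section~\ref{sec:freq}, identifies the largest frequency $\Omega$ that the decoder can produce at cost polynomial in $T$.

\begin{lemma}\label{lem:freq}
Let $T\ge C$ and $\Omega=(\log T)^{1/2+1/\kappa}$.
\begin{enumerate}[label=(\alph*)]
\item If $\norm{z_i}\le T$ for all $i$, then $N_\Delta\le C\Omega^2N_1+\norm{\alpha}_1/T$. Also $\norm{\Delta\Phi(z)}_\Hc^2\le C\ang z$ for all $z$.
\item There is a linear map $B$ from $\Hc$ to a real Hilbert space, with $\norm{B}_{\rm op}^2\le T^{1/4}$, such that for all $z\in\R^r$,
\[
\norm{B\Phi(z)}\le C,\qquad\sum_{k=1}^r\norm{B\,\partial_k\Phi(z)}^2\ge c\Omega^2 .
\]
\end{enumerate}
\end{lemma}

We work on the event that both parts of Lemma~\ref{lem:width} hold, the second for every power of two $T$ satisfying its hypotheses. This event has probability at least $1-\delta/2$. Fix $\lambda$ and a $\lambda$-stable point, and let $T$ be the power of two in $[\lambda^{-2},2\lambda^{-2})$. The notation $\tO(\cdot)$ hides a factor $(K\log(1/\lambda))^C$ with $C$ independent of $C_1$. We choose $C_1$ last, so large that the lemmas apply and each such factor is at most $\lambda^{-1/100}$.

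Let $z_i=f_1(\W_1;x_i)$ and $g_i=f(z_i)$. Let $\rho_i$ and $q_i\ge0$ be the first and second derivatives of $\ell(\cdot,y_i)$ at $g_i$, and put
\[
\bar\rho=\frac1n\sum_i|\rho_i|,\qquad\bar q=\frac1n\sum_iq_i,\qquad R=\norm{\W_2-\W_{2,\init}} .
\]
Since $F_\lambda\le M$, we have $|\rho_i|,q_i=\tO(1)$, $R=\tO(\lambda^{-1/2})$ and $\norm{\W_1-\W_{1,\init}}=\tO(\lambda^{-s/2})$. Thus $\Wc$ lies in the ball of Lemma~\ref{lem:width}, and $\norm{z_i}=\tO(\lambda^{-s/2})\le T$. The bound on $\nabla F_\lambda$ gives
\begin{equation}\label{eq:dec}
\frac1n\sum_i\rho_iJ(z_i)=-\lambda(\W_2-\W_{2,\init})+O(\lambda^3).
\end{equation}
It also shows that $\nabla_V\Lc=\frac1{n\sqrt r}\sum_i\rho_i\nabla f(z_i)h^{(L)}(x_i)^\top$ has norm $\tO(\lambda^{s/2})$. As $H^\top H\succeq\frac\mu2I$,
\begin{equation}\label{eq:enc}
|\rho_i|\,\norm{\nabla f(z_i)}=\tO(\lambda^{s/2})\qquad\text{for all }i .
\end{equation}

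\emph{Step 1: the average Laplacian is small.}
Let $\norm\alpha_1=\tO(1)$. Taylor expansion from $\W_2$ to $\W_{2,\init}$ and Lemma~\ref{lem:width}(b)--(d) give
\begin{equation}\label{eq:lin}
\begin{aligned}
\sum_i\alpha_iDf(z_i)&=\Big\langle\sum_i\alpha_iDJ(z_i),\,\W_2-\W_{2,\init}\Big\rangle+\tO(N_D+\lambda),\\
\Big\|\sum_i\alpha_iDJ(z_i)\Big\|&=N_D+\tO(\lambda^2).
\end{aligned}
\end{equation}
Take $\alpha_i=\rho_i/n$. By \eqref{eq:dec}, $N_1\le\lambda R+\tO(\lambda^2)$. By Lemma~\ref{lem:freq}(a), $N_\Delta\le C\Omega^2\lambda R+\tO(\lambda^2)$. Both are $\tO(\lambda^{1/2})$. Using \eqref{eq:lin} with $D=\Delta$, and then with $D=1$ together with \eqref{eq:dec}, we obtain
\begin{align}
\frac1n\sum_i\rho_i\Delta f(z_i)&\le C\Omega^2\lambda R^2+\tO(\lambda^{1/2}),\label{eq:lap}\\
\frac1n\sum_i\rho_ig_i&=-\lambda R^2+\tO(\lambda^{1/2})\le\lambda^{1/10}.\label{eq:euler}
\end{align}

\emph{Step 2: discarding small residuals.}
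Taking $\alpha$ to be a coordinate vector in \eqref{eq:lin}, the second bound in Lemma~\ref{lem:freq}(a) gives $|\Delta f(z_i)|=\tO(\lambda^{-1/2-s/4})$. Let $\mathcal I=\{i:|\rho_i|\ge\lambda^{5/8+s/4}\}$. Then
\begin{equation}\label{eq:active}
|\rho_i\Delta f(z_i)|=\tO(\lambda^{1/8})\quad(i\notin\mathcal I),\qquad q_i\norm{\nabla f(z_i)}^2=\tO(\lambda^{1/8})\quad(i\in\mathcal I).
\end{equation}
The second bound follows from \eqref{eq:enc}. For the exponential and logistic losses, $q_i\le|\rho_i|$ and $s=1$, which gives $\tO(\lambda^{1-7/8})$. For the square loss, $q_i=1$ and $s=3$, which gives $\tO(\lambda^{3-11/4})$.

\emph{Step 3: the second-order condition.}
Let $v_1,\dots,v_n\in\R^r$, with $v_i=0$ for $i\notin\mathcal I$. Moving $V$ in the direction $V'=\sqrt r\,[v_1\cdots v_n](H^\top H)^{-1}H^\top$ moves each code along a straight line with velocity $v_i$, and $\norm{V'}^2\le\frac{2r}\mu\sum_i\norm{v_i}^2$. At the same time move $\W_2$ in a direction $U$, and put $u(z)=\ang{J(z),U}$. The second derivative of $\Lc$ along $(V',U)$ is
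\[
\frac1n\sum_i\Big[q_i\big(u(z_i)+\nabla f(z_i)\cdot v_i\big)^2+\rho_i\big(v_i^\top\nabla^2f(z_i)v_i+2\nabla u(z_i)\cdot v_i+U^\top\nabla^2_{\W_2}f(z_i)U\big)\Big].
\]
By stability it is at least $-2\lambda(\norm{V'}^2+\norm U^2)$. Set
\[
A_i=\rho_i\nabla^2f(z_i)+\eta I,\qquad\eta=\frac{4nr\lambda}\mu+2\sum_{i\in\mathcal I}q_i\norm{\nabla f(z_i)}^2=\tO(\lambda^{1/8}).
\]
Using $(a+b)^2\le2a^2+2b^2$ and Lemma~\ref{lem:width}(b), we get, for all $(v_i)$ and $U$,
\begin{equation}\label{eq:hess}
\frac1n\sum_{i\in\mathcal I}\Big[v_i^\top A_iv_i+2\rho_i\nabla u(z_i)\cdot v_i\Big]+\frac2n\sum_{i=1}^nq_iu(z_i)^2+3\lambda\norm U^2\ge0 .
\end{equation}
The choice $U=0$ shows that $A_i\succeq0$, so $A_i\preceq(\operatorname{tr}A_i)I$, for $i\in\mathcal I$. By \eqref{eq:lap} and \eqref{eq:active},
\begin{equation}\label{eq:trace}
\bar A:=\frac1n\sum_{i\in\mathcal I}\operatorname{tr}A_i\le C\Omega^2\lambda R^2+\tO(\lambda^{1/8}).
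\end{equation}

\emph{Step 4: a random test direction.}
Let $n'=n(r+1)$. Let $\mathbf J$ be the matrix whose $n'$ rows are $DJ(z_i)$, for $i\in[n]$ and $D\in\{1,\partial_1,\dots,\partial_r\}$. Thus $\mathbf JU$ lists the values and gradients of $u$ at the codes. Let $S$ be the Gram matrix of the corresponding vectors $BD\Phi(z_i)$, and let $G=\mathbf J\mathbf J^\top+n'T^{-2}I$. Lemmas~\ref{lem:width}(c) and~\ref{lem:freq}(b) give $S\preceq T^{1/4}G$.

Draw $X\sim\mathcal N(0,S)$ and take $U=\mathbf J^\top G^{-1}X$. Then
\[
\norm U^2\le X^\top G^{-1}X,\qquad\norm{\mathbf JU-X}^2\le n'T^{-2}X^\top G^{-1}X,\qquad\E X^\top G^{-1}X\le n'T^{1/4}.
\]
Hence $\E\norm U^2=\tO(\lambda^{-1/2})$ and $\E\norm{\mathbf JU-X}^2\le1$. Since $\Omega$ is large, Lemma~\ref{lem:freq}(b) yields
\[
\E u(z_i)^2\le C,\qquad\nu_i:=\big(\E\norm{\nabla u(z_i)}^2\big)^{1/2}\ge c\Omega .
\]
Put $v_i=-t\operatorname{sign}(\rho_i)\nabla u(z_i)/\nu_i$ in \eqref{eq:hess} and take expectations. For every real $t$,
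\[
\bar At^2-\frac{2t}n\sum_{i\in\mathcal I}|\rho_i|\nu_i+C\bar q+\tO(\lambda^{1/2})\ge0 .
\]
The discriminant is therefore nonpositive, so
\[
c\Omega^2\Big(\frac1n\sum_{i\in\mathcal I}|\rho_i|\Big)^2\le\bar A\big(C\bar q+\tO(\lambda^{1/2})\big).
\]
When we insert \eqref{eq:trace}, the factor $\Omega^2$ cancels. The indices outside $\mathcal I$ contribute at most $\lambda^{7/8}$ to $\bar\rho$, and $\lambda R^2\le2P_\lambda\le2M$. We conclude that
\begin{equation}\label{eq:key}
\bar\rho^{\,2}\le C\,\bar q\,P_\lambda+\lambda^{1/10}.
\end{equation}

\emph{Step 5: from residuals to the loss.}
For the exponential and logistic losses $\bar q\le\bar\rho$, so \eqref{eq:key} gives $\bar\rho\le CP_\lambda+\lambda^{1/20}$. For the exponential loss $\Lc=\bar\rho$, and we are done.

For the logistic loss, $\ell(g_i,y_i)=\operatorname{Ent}(|\rho_i|)+\rho_ig_i$, where $\operatorname{Ent}(p)=-p\log p-(1-p)\log(1-p)$. Concavity and \eqref{eq:euler} give $\Lc\le\bar\rho\log(e/\bar\rho)+\lambda^{1/10}\le2\Theta(\bar\rho)+\lambda^{1/10}$. The claim follows because $\Theta$ is increasing, $\Theta(t)\ge t$, and $\Theta(Ct)\le C\Theta(t)$ for $C\ge1$.

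For the square loss $\bar q=1$, and $2\Lc=\frac1n\sum_i\rho_i(g_i-y_i)\le\lambda^{1/10}+\bar\rho$ by \eqref{eq:euler}. The claim again follows from \eqref{eq:key}.
\end{proof}

\begin{remark}
The constant in \eqref{eq:key} ends up in the exponent of the running time. For this reason the two frequencies in Lemma~\ref{lem:freq} must agree up to a constant factor, with no logarithm lost.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:freq}}\label{sec:freq}

\begin{proof}[Proof of Lemma~\ref{lem:freq}(a)]
With all derivatives of $\sigma$ evaluated at $w\cdot z+b$,
\begin{equation}\label{eq:lapphi}
\Delta\Phi(z)=\big(\norm w^2\sigma'',\ a\norm w^2\sigma'''z+2a\sigma''w,\ a\norm w^2\sigma'''\big).
\end{equation}
Integrating first over the component of $w$ along $z$, and using $\sigma'''\in L^2$, gives $\E[\norm w^4(\sigma''')^2]\le C/\norm z$. This proves $\norm{\Delta\Phi(z)}^2_\Hc\le C\ang z$.

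Now assume $\norm\alpha_1=1$ and let $\Psi=\sum_i\alpha_i\Phi(z_i)$. By \eqref{eq:lapphi}, pointwise in $\zeta$,
\begin{equation}\label{eq:point}
\Big\|\sum_i\alpha_i\Delta\Phi(z_i)\Big\|\le\norm w^2\norm{\partial_b^2\Psi}+2\norm w\,\norm{\partial_b\Psi}.
\end{equation}
The left side is also at most $CT\ang a\ang w^2$. So, for $C$ large, the region $\norm w^2>C\log T$ contributes at most $1/(2T)$ to $N_\Delta$.

Fix $(a,w)$ and let $\psi(b)$ be any component of $\Psi$. By (A1) there is a constant $C'\ge1$ with $\sup|\psi^{(p)}|\le\ang aT(C'p^{1/\kappa})^p$ for all $p\ge1$. Let $\psi_k$ be the coefficients of $\psi$ in the orthonormal Hermite basis of $L^2(\gamma)$, so that
\[
\norm{\psi^{(j)}}_\gamma^2=\sum_kk(k-1)\cdots(k-j+1)\,\psi_k^2 .
\]
Take $p=\lceil3\log T\rceil$ and $k_0=2e^2C'^2p^{2/\kappa}\ge2p$. Splitting the sum at $k_0$ gives, for $j=1,2$,
\begin{equation}\label{eq:bern}
\norm{\psi^{(j)}}_\gamma^2\le k_0^j\norm\psi_\gamma^2+(k_0/2)^{j-p}\norm{\psi^{(p)}}_\gamma^2\le k_0^j\big(\norm\psi_\gamma^2+\ang a^2T^{-4}\big).
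\end{equation}
By \eqref{eq:point}, the region $\norm w^2\le C\log T$ therefore contributes at most $Ck_0(\log T)(N_1+T^{-2})$ to $N_\Delta$. Since $k_0\log T\le C\Omega^2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:freq}(b)]
Define $\omega,\xi$ by $\omega^2=\xi^\kappa=c_0\log T$, for a small constant $c_0$, and take $\beta,Q$ from (A2). Let $\chi:\R^r\to[0,1]$ be smooth, supported in the unit ball, and equal to $1$ on the ball of radius $\frac12$. For functions on $\R^r$ we use the Sobolev norms
\[
\norm\varphi_t^2=\int\ang{k/\xi}^{2t}|\hat\varphi(k)|^2\,dk,
\]
normalized so that $\norm\cdot_0$ is the $L^2$ norm.

Given an element of $\Hc$, let $Y$ consist of its last $r+1$ components, and form
\[
\widetilde Y(w)=\iint a\,Y(a,w,b)\,\gamma(a)\,\beta(-b)\,da\,db .
\]
Let $B$ send the element to the function $v\mapsto\chi(v)\operatorname{diag}(\omega,\dots,\omega,1)\widetilde Y(\omega v)$. We give the target the norm $\norm\cdot_{-1/2}$ and regard it as a real Hilbert space. By Cauchy--Schwarz, $\E_w\norm{\widetilde Y(w)}^2\le e^{C\xi^\kappa}\E\norm Y^2$. The density of $w$ is at least $ce^{-\omega^2/2}$ on $\norm w\le\omega$, and $\norm\cdot_{-1/2}\le\norm\cdot_0$. Hence $\norm B_{\rm op}^2\le C\omega^{2-r}e^{\omega^2/2+C\xi^\kappa}\le T^{1/4}$ if $c_0$ is small. With $x=\omega z$, the identity $\beta*\sigma'=Q'$ gives
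\[
B\Phi(z)=(x,1)\,\varphi,\qquad\varphi(v)=\chi(v)Q'(v\cdot x).
\]
We will repeatedly use $\int_{\norm v\le1}e^{-2|v\cdot x|}dv\le C/\ang x$.

\emph{Upper bound.} We have $\norm\varphi_0\le C\ang x^{-1/2}$. If $\norm x\ge1$, let $\partial$ be the derivative in $v$ along $x/\norm x$. Then
\[
\norm x\,\varphi=\partial\big(\chi\,Q(v\cdot x)\big)-(\partial\chi)\,Q(v\cdot x).
\]
Since $\norm{\partial\,\cdot}_{-1}\le\xi\norm\cdot_0$ and $|Q(t)|\le C\xi^{-1}e^{-|t|}$, we get $\norm\varphi_{-1}\le C\ang x^{-3/2}$. This bound is immediate if $\norm x\le1$. Therefore
\[
\norm{B\Phi(z)}^2=\ang x^2\norm\varphi_{-1/2}^2\le\ang x^2\norm\varphi_0\norm\varphi_{-1}\le C .
\]

\emph{Lower bound.} Since $r\ge2$, there is a unit vector $e$ orthogonal to $x$. Differentiating in $z$ along $e$ gives
\[
B\,\partial_e\Phi(z)=\omega\big[(e,0)\,\varphi+(x,1)\,\psi\big],\qquad\psi(v)=\chi(v)\,(v\cdot e)\,Q''(v\cdot x).
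\]
The vectors $(e,0)$ and $(x,1)$ are orthogonal, so $\norm{B\,\partial_e\Phi(z)}^2\ge\omega^2\ang x^2\norm\psi_{-1/2}^2$. The set $\{\norm v\le\frac12,\ |v\cdot e|\ge\frac14,\ |v\cdot x|\le1\}$ has volume at least $c/\ang x$. Hence (A2) gives
\[
\norm\psi_0^2\ge c\xi^2/\ang x,\qquad\norm\psi_1^2=\norm\psi_0^2+\xi^{-2}\norm{\nabla\psi}_0^2\le C\xi^2\ang x .
\]
By H\"older's inequality, $\norm\psi_{-1/2}^2\ge\norm\psi_0^3/\norm\psi_1\ge c\xi^2\ang x^{-2}$. Thus
\[
\sum_k\norm{B\,\partial_k\Phi(z)}^2\ge\norm{B\,\partial_e\Phi(z)}^2\ge c\omega^2\xi^2\ge c\Omega^2 .\qedhere
\]
\end{proof}

\section{Convergence of gradient descent}\label{sec:conv}

We train in stages $k=0,1,\dots,k_*$, with $\lambda_k=2^{-k}\lambda_0$. Stage $k$ runs the perturbed gradient descent (PGD) of \cite{jin} on $F_{\lambda_k}$, starting from the output of the previous stage. Stage $0$ starts from $\Wc_\init$. PGD is gradient descent with a small random perturbation added when the gradient is small; see Appendix~\ref{app:tech}.

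\begin{theorem}[Convergence in polynomial time]\label{thm:poly}
There are constants $C_2,C_3,C_4$ with the following property. Let $\varepsilon\in(0,\frac12]$ and
\[
\Lambda=\frac{nd}{\mu\delta}\,e^{\tau(\varepsilon)},\qquad\lambda_0=\Lambda^{-C_2},\qquad k_*=\lceil C_3\log\Lambda\rceil,\qquad m\ge\Lambda^{C_4}.
\]
With probability at least $1-\delta$, the procedure stops after at most $m^C$ gradient steps, at a point with $\Lc(\Wc)\le\varepsilon$ and $\norm{\Wc-\Wc_\init}\le\Lambda^C$.
\end{theorem}

For the exponential loss $\Lambda=nd/(\mu\delta\varepsilon)$. Taking $\varepsilon=1/(2n)$, every example is classified correctly with polynomial width and time. For the other two losses, width and time are polynomial in $nd/(\mu\delta)$, with a degree that does not depend on $\varepsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We choose $C_2\ge C_1$ and $C_3$ below, and then $C_4$ so that $\lambda_{k_*}\ge m^{-1/C_1}$. We work on the event used for Theorem~\ref{thm:landscape}. On it, $F_{\lambda_0}(\Wc_\init)<M$.

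\emph{Each stage finds a stable point.} Fix $\lambda=\lambda_k$. The set $\{F_\lambda\le M+3\}$ lies in the ball of Lemma~\ref{lem:width}. On this set the first three derivatives of $\ell$ are at most $K^C$ at every example, so those of $F_\lambda$ are at most $m^C$. Let $\phi$ be smooth and nondecreasing, with first three derivatives bounded by $C$, such that $\phi(t)=t$ for $t\le M+2$ and $\phi$ is constant for $t\ge M+3$. Then $\widetilde F_\lambda=\phi\circ F_\lambda$ has globally $A$-Lipschitz gradient and Hessian, with $A=m^C$.

Apply Lemma~\ref{lem:pgd} to $\widetilde F_\lambda$, with accuracy $\lambda^3/A$ and failure probability $\delta/(2k_*+2)$. If the stage starts in $\{F_\lambda\le M\}$, its iterates stay in $\{F_\lambda\le M+1\}$, near which $\widetilde F_\lambda=F_\lambda$. So they are also the iterates of PGD on $F_\lambda$. After at most $m^C$ steps the stage returns a $\lambda$-stable point $\Wc_k$, whose objective value is at most that of its starting point. As $F_{\lambda/2}\le F_\lambda$, this applies to every stage in turn.

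\emph{The objective contracts.} Write $F_k=F_{\lambda_k}(\Wc_k)$, $P_k=P_{\lambda_k}(\Wc_k)$ and $t_k=P_k+\lambda_k^{1/20}$. Halving $\lambda$ removes at least half of the penalty. Together with Theorem~\ref{thm:landscape}, this gives
\[
F_{k+1}\le F_k-\tfrac12P_k,\qquad F_k\le C\Theta(t_k)+t_k .
\]
Suppose $F_k>\varepsilon$. Since $\Theta(t)\le C\max(t,\sqrt t)$, we have $t_k\ge c\min(F_k,F_k^2)\ge c\varepsilon^2$. For large $C_2$ it follows that $P_k\ge t_k/2$. For the three losses respectively, we obtain
\[
P_k\ge cF_k,\qquad P_k\ge\frac{cF_k}{\log(e+1/F_k)},\qquad P_k\ge c\min(F_k,F_k^2).
\]
In all cases $F_k$ falls from $M$ to $1$ within $C\log M$ stages. After that, and while $F_k>\varepsilon$, each stage respectively multiplies $F_k$ by at most $1-c$, multiplies it by at most $1-c/\log(1/\varepsilon)$, or increases $1/F_k$ by at least $c$. So $F_k\le\varepsilon$ after $C\tau(\varepsilon)$ further stages. For large $C_3$ we conclude that $F_{k_*}\le\varepsilon$. This bounds the loss, and it gives $\norm{\Wc_{k_*}-\Wc_\init}^2\le\lambda_{k_*}^{-3}\le\Lambda^C$.
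\end{proof}

For tanh, neither the schedule nor the repeated perturbations are needed if we give up the polynomial bound.

\begin{theorem}[Ordinary gradient descent]\label{thm:gd}
Let $\sigma=\tanh$ and $\varepsilon>0$. There is $\lambda_*=\lambda_*(\varepsilon,K,r,L)>0$ such that, for $\lambda\le\lambda_*$, $m\ge\lambda^{-C_1}$ and a constant step size at most $m^{-C}$, the following holds with probability at least $1-\delta$. The open set $\{F_\lambda<M\}$ contains $\Wc_\init$, and from almost every point of this set, gradient descent on $F_\lambda$ converges to a point with $\Lc\le\varepsilon$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Use the same event and the same $\widetilde F_\lambda$ as above, with step size below $1/A$. Gradient descent decreases $\widetilde F_\lambda$, so it stays in the compact set $\{F_\lambda\le M\}$. Near this set $\widetilde F_\lambda=F_\lambda$ is analytic. By Lemma~\ref{lem:gd}, from almost every starting point it converges to a $\lambda$-stable point. It remains to show that such points have loss at most $\varepsilon$.

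We sharpen \eqref{eq:bern}. Each component $\psi(b)$ is a linear combination of the functions $\tanh(t_i+b)$ and $\tanh'(t_i+b)$, $i\in[n]$, with real $t_i$. Fix $b_0\in\R$, and put $Z=e^{2(b-b_0)}$ and $p_i=e^{2(t_i+b_0)}$. Then
\[
\psi(b)=\Pi(Z)\Big/\prod_{i=1}^n\Big(\frac{1+p_iZ}{1+p_i}\Big)^2
\]
for a polynomial $\Pi$ of degree at most $2n$. Each bracket is a convex combination of $1$ and $Z$. On the complex disc $|b-b_0|\le\frac12$ its modulus therefore lies between $e^{-1}\cos1$ and $e$.

Let $\mathcal J$ be the real interval of length $\frac12$ that starts at $b_0$ and points toward $0$, so that $\gamma(b_0)\le C\gamma(b)$ on $\mathcal J$. All norms on polynomials of degree at most $2n$ are equivalent. So the supremum of $|\psi|$ on the disc is at most $C(n)\norm\psi_{L^2(\mathcal J)}$, with $C(n)$ depending only on $n$. Cauchy's estimate gives, for $j=1,2$,
\[
\psi^{(j)}(b_0)^2\gamma(b_0)\le C(n)\int_{|b-b_0|\le1/2}\psi^2\gamma\,db .
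\]
Integrating over $b_0$ yields $\norm{\psi^{(j)}}_\gamma\le C(n)\norm\psi_\gamma$.

Thus Lemma~\ref{lem:freq}(a) also holds with $C(n)\log T$ in place of $C\Omega^2$, while part (b) still has $\Omega^2=\log^3T$. For small $\lambda$, \eqref{eq:key} improves to
\[
\bar\rho^{\,2}\le C(n)\,\bar q\,P_\lambda/\log^2T+\lambda^{1/10}.
\]
Since $\bar q,P_\lambda\le M$ and $n\le K$, the right side tends to zero with $\lambda$, uniformly over stable points. The bounds on $\Lc$ in terms of $\bar\rho$ from Step~5 complete the proof.
\end{proof}

Finally, we show that the motion of the codes is essential in Theorem~\ref{thm:poly}.

\begin{proposition}[A frozen encoder does not suffice]\label{prop:frozen}
Let the labels be independent uniform signs, independent of $\Wc_\init$. Let $T\ge K^C$, $m\ge T^C$ and $n\ge C(\log T)^{2r}$. With probability at least $1-\delta$, every $\Wc$ with $\W_1=\W_{1,\init}$ and $\norm{\W_2-\W_{2,\init}}\le T$ has $\Lc(\Wc)\ge1/24$.
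\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:width} with $T^2$ in place of $T$. The codes satisfy $\norm{z_i}\le C\sqrt{\log T}$. Since $\sigma'$ is bounded and holomorphic on a strip, truncated Chebyshev expansions of degree $C\log^2T$ approximate $\sigma$ and $\sigma'$ within $T^{-3}$ on $[-C\log T,C\log T]$. Discard the region $\norm\zeta>C\sqrt{\log T}$. It follows that, for $\norm z\le C\sqrt{\log T}$, the feature $\Phi(z)$ is within $T^{-2}$ of an $\Hc$-valued polynomial in $z$ of degree $C\log^2T$.

Let $\mathcal U\subset\R^n$ be spanned by the initial output vector and by the values at the codes of real polynomials of this degree. It is independent of the labels, and $\dim\mathcal U\le C(\log T)^{2r}$. For a unit vector $\alpha\perp\mathcal U$ we have $N_1\le\sqrt n\,T^{-2}$, so $\norm{\sum_i\alpha_iJ(z_i)}\le2\sqrt n\,T^{-2}$ throughout the ball. Integrating from $\W_{2,\init}$ shows that the output vector $(g_i)$ is within $2\sqrt n/T\le\frac12$ of $\mathcal U$.

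By the Sauer--Shelah lemma and the lower bound on $n$, the vectors $v\in\mathcal U$ give at most $e^{n/36}$ patterns $(\mathbf 1[v_i>0])_i$. By Hoeffding's inequality, each pattern disagrees with fewer than $n/3$ labels with probability at most $e^{-n/18}$. So, except with probability $e^{-n/36}\le\delta/2$, at least $n/3$ examples have $y_ig_i\le\frac12$. Each of them has loss at least $\frac18$.
\end{proof}

\section{Conclusion and discussion}

A narrow layer destroys the transition to linearity, but the network can still be optimized efficiently. At stable points the loss is controlled by the penalty, so lowering the weight decay drives the loss down at a rate independent of the data. This answers the optimization question of \cite{zpb} for nonlinear networks with one bottleneck and a two-layer decoder.

Our results use weight decay toward the initialization, and we have not optimized the degrees of the polynomials. The dependence on $1/\varepsilon$ is polynomial only for the exponential loss. The proofs do not cover bottlenecks of width one, vector outputs, deeper decoders or several bottlenecks.

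\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:width}}\label{app:width}

The exponents in the hypotheses of the lemma are chosen after all the constants below.

\paragraph{The encoder.}
An $N\times N'$ standard Gaussian matrix has operator norm at most $\sqrt N+\sqrt{N'}+t$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary~5.35]{vershynin}. So, except with probability $Ce^{-m/2}$, every encoder matrix has operator norm at most $3\sqrt m$ at initialization, and at most $4\sqrt m$ in the ball. Since $\sigma$ is Lipschitz, induction on $l$ gives
\[
\norm{h^{(l)}}\le C,\qquad\norm{h^{(l)}-h^{(l)}_\init}\le C\norm{\W_1-\W_{1,\init}}/\sqrt m .
\]
This proves the bound on $f_1$ in (a). It also shows that $H^\top H$ changes by at most $CnT/\sqrt m$ in the ball.

At initialization, condition on the layers before $l$. Each entry of the Gram matrix of the vectors $h^{(l)}(x_i)$ is an average of $m$ independent terms of variance at most $C$. By Chebyshev's inequality, all entries are within $m^{-1/4}$ of their means, except with probability $Cn^2m^{-1/2}$. The mean is $\E\sigma(u_i)\sigma(u_j)$, where $(u_i,u_j)$ is Gaussian with covariance a $2\times2$ block of the previous Gram matrix. On bounded sets this is a $\frac12$-H\"older function of the block, because $\sigma$ is Lipschitz and the matrix square root is $\frac12$-H\"older. By induction, $H_\init^\top H_\init$ is entrywise within $Cm^{-c}$ of $\Sigma^{(L)}$. Hence $H^\top H\succeq\frac\mu2I$ in the ball.

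\paragraph{The initial loss.}
Given $H_\init$, each initial code $z_i$ is a centered Gaussian vector with covariance at most $CI$. Given the codes and all $(w_j,b_j)$, the output $g_i$ is a centered Gaussian variable with variance at most $C\ang{z_i}^2\frac1m\sum_j\ang{(w_j,b_j)}^2$. The last average is at most $C$, except with probability $C/m$. Gaussian tail bounds give $\norm{z_i}\le C\sqrt{\log K}$ and $|g_i|\le C\log K$ for all $i$, with probability at least $1-\delta/4$. Thus $\Lc(\Wc_\init)<K^{C_0}$ for a suitable $C_0$.

\paragraph{The decoder.}
By (A1), each derivative of $a\sigma(w\cdot z+b)$ in $(\zeta,z)$ is bounded by a polynomial in $\ang\zeta\ang z$. Except with probability $1/m+C/T^2$, the initial neurons $\zeta_j=(a_j,w_j,b_j)$ satisfy
\[
\max_j\norm{\zeta_j}\le C\sqrt{\log m},\qquad\frac1m\sum_j\ang{\zeta_j}^{C}\le T^2 .
\]
The network then has at most $Cm^2$ weights, each of size at most $C\sqrt m$ in the ball. The chain rule gives the derivative bounds in (a).

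The matrix $\nabla^2_{\W_2}Df(z)$ is block diagonal, with one block of norm at most $(T\log m)^C/\sqrt m$ for each neuron. This proves (b). Since also $\norm{DJ(z)}\le(T\log m)^C$, the inner product $\ang{DJ(z),D'J(z')}$ changes by at most $(T\log m)^C/\sqrt m$ in the ball. At initialization it is an average of $m$ independent terms with mean $\ang{D\Phi(z),D'\Phi(z')}_\Hc$ and variance at most $T^C$. Both the average and its mean are $T^C$-Lipschitz in $(z,z')$. Chebyshev's inequality on a net of $T^C$ points proves (c).

For (d), assume $\norm\alpha_1=1$. Conditionally on all $(w_j,b_j)$, the sum $\sum_i\alpha_iDf_\init(z_i)$ is a centered Gaussian variable. Its standard deviation is the norm of the $a$-coordinates of $\sum_i\alpha_iDJ_\init(z_i)$, which is at most $N_D+1/T$ when (c) holds. A net of mesh $T^{-C}$ for $(\alpha,z_1,\dots,z_n)$ has at most $T^{C'n}$ points. Except with probability $T^{-2}$, the sum is at most $C\sqrt{n\log T}$ standard deviations at every point of the net.

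It remains to pass from the net to all points. The map $D\Phi$ and its gradient are bounded by $T^C$ in $\Hc$ on $\norm z\le T$. Each derivative of $f_\init(z)$ of fixed order has second moment at most $C\ang z^2$. The Sobolev embedding and Markov's inequality therefore bound $Df_\init$ and its gradient by $T^C$ on $\norm z\le T$, except with probability $T^{-2}$. For a fine enough net the additional error is at most $1/T$. Since $C\sqrt{n\log T}/T\le T^{-1/2}$, this proves (d). The failure probabilities for (a)--(d) sum to at most $1/T$.\qed

\section{Admissible activations}\label{app:act}

\begin{lemma}
The functions tanh, sigmoid and softplus are admissible with $\kappa=1$. The functions erf and GELU are admissible with $\kappa=2$.
\end{lemma}

\begin{proof}
In every case $\sigma'$ is bounded and $\sigma'''$ decays exponentially. For the first three functions $\sigma'$ is bounded and holomorphic on a strip, and (A1) follows from Cauchy's estimate. For the last two $\sigma''$ is a polynomial times a Gaussian, and (A1) follows by Fourier inversion.

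For (A2), let $E_\theta(t)=e^{i\xi t-\theta t^2}$. Then $E_\theta^{(j)}=\big((i\xi)^j+O(\xi^{j-1}\ang t^j)\big)E_\theta$. So, for large $\xi$, both
\[
Q_1=E_{1/2}/\xi\qquad\text{and}\qquad Q_2=(E_{1/4}-E_{1/4}'')/\xi^3
\]
satisfy the bounds required of $Q$. It suffices to find $\beta$ with $\beta*\sigma'\in\{Q_1',Q_2'\}$ and $|\beta(t)|\le e^{C\xi^\kappa}\ang t^2e^{-t^2/2}$.

For tanh and sigmoid, $\int\sigma'(t)e^{-ikt}dt=\pi k/\sinh(y_0k)$, with $y_0=\pi/2$ and $y_0=\pi$ respectively. Take
\[
\beta(t)=\frac1{2\pi}\int_{-y_0}^{y_0}Q_1'(t+iy)\,dy .
\]
Its Fourier transform is that of $Q_1'$ multiplied by $\sinh(y_0k)/(\pi k)$, so $\beta*\sigma'=Q_1'$. The derivative of softplus is the sigmoid, so for softplus we take the derivative of the $\beta$ just found for the sigmoid.

Next let $\beta_\theta(t)=\sqrt{4\theta/\pi}\,e^{\xi^2/(4\theta)}e^{2i\xi t-2\theta t^2}$. A Gaussian integral gives $\beta_\theta*e^{-2\theta t^2}=E_\theta$. For erf, $\sigma'=\frac2{\sqrt\pi}e^{-t^2}$, and $\beta=\frac{\sqrt\pi}{2\xi}\beta_{1/2}'$ gives $Q_1'$. For GELU, $\sigma''=\gamma-\gamma''$, and $\beta=\sqrt{2\pi}\,\beta_{1/4}''/\xi^3$ gives $Q_2'$. In each case the bound on $\beta$ can be read off from its formula.
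\end{proof}

\section{Technical lemmas}\label{app:tech}

\begin{lemma}[Algorithm~2 and Theorem~3 of \cite{jin}]\label{lem:pgd}
Let $F:\R^p\to[0,\infty)$ have $A$-Lipschitz gradient and Hessian, with $A\ge1$. Let $F(x_0)\le M$ and $\varepsilon',\delta'\in(0,\frac12]$. With probability at least $1-\delta'$, PGD started at $x_0$ returns a point with $\norm{\nabla F}\le\varepsilon'$ and $\nabla^2F\succeq-\sqrt{A\varepsilon'}\,I$, after
\[
O\Big(\frac{AM}{\varepsilon'^2}\log^4\frac{pAM}{\varepsilon'^2\delta'}\Big)
\]
steps. All iterates satisfy $F\le F(x_0)+1$, and the output satisfies $F\le F(x_0)$.
\end{lemma}

The last sentence follows from the definition of PGD. Its gradient steps have size at most $1/A$ and do not increase $F$. A perturbation has norm at most $\varepsilon'/A$ and is added only where $\norm{\nabla F}\le\varepsilon'$, so it raises $F$ by at most $1$. After a prescribed number of further gradient steps, PGD either finds $F$ below its value before the perturbation, or stops and returns the unperturbed point.

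\begin{lemma}[\cite{absil,lee}]\label{lem:gd}
Let $F:\R^p\to\R$ be twice continuously differentiable with $A$-Lipschitz gradient, and run gradient descent with a constant step size below $1/A$. If the iterates stay in a compact set near which $F$ is analytic, they converge to a critical point. The starting points from which they converge to a critical point whose Hessian has a negative eigenvalue form a set of Lebesgue measure zero.
\end{lemma}

\end{document}
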